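\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{as}{Assumption}

\def\la{{\lambda}}
\def\ep{{\varepsilon}}
\def\lah{{\hat\lambda}}
\def\lat{{\tilde\lambda}}
\def\Ph{{\widehat\Psi}}
\def\Nc{{\cal N}}
\def\Pc{{\cal P}}
\def\Uc{{\cal U}}
\def\Rc{{\cal R}}
\def\Fc{{\cal F}}
\def\Rb{{\mathbb R}}
\def\Cb{{\mathbb C}}
\def\bc{{\boldsymbol c}}
\def\be{{\boldsymbol e}}
\def\KL{{\rm KL}}
\def\re{{\rm Re}\,}
\def\im{{\rm Im}\,}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\app}[1]{\par\bigskip\noindent{\bf #1}\ \ \ }

\title{Dual Power Transformed Fay-Herriot Model without a Linking Model: Identification and Sharp Minimax Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the parameter $\la$ of the dual power transformed Fay-Herriot model can be estimated with no model for the area means, so that each of the $m$ observations has its own unknown mean.
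It is shown that $\la$ is identified, even with equal sampling variances and no covariates, and that it can be estimated with error $m^{-1/2+o(1)}$ when only a lower bound $D$ on the sampling variances is known.
The optimal rate is $m^{-1/2}(\log m)^{1/4}\exp\{\la^{-1}(\log m/D)^{1/2}\}$, apart from logarithmic factors in a degenerate case.
We obtain the exact asymptotic minimax constant, which involves the Kullback-Leibler divergence between a Cauchy density and the marginal density of the transformed data, and we construct an estimator attaining it.
Finally, when the sampling variances take finitely many known values, only the areas with the largest variance contribute to first order.
\end{abstract}

\section{Introduction}

The model of Fay and Herriot (1979) is a basic tool of small area estimation, and it has two parts.
The sampling model says that a direct estimate is normally distributed around the area mean, and it is supported by the survey design.
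The linking model says that the area means follow a linear regression with normal random effects, and it is chosen by the analyst.
See Rao and Molina (2015) for a general account.
For positive data $y_1,\ldots,y_m$, Sugasawa and Kubokawa (2015) proposed imposing both parts on an unknown scale:
\begin{equation}\label{model}
h(y_j,\la)=\eta_j+\ep_j,\qquad \ep_j\sim\Nc(0,D_j),\qquad j=1,\ldots,m,
\end{equation}
with $\eta_j=\boldsymbol x_j'\boldsymbol\beta+v_j$ and $v_j\sim\Nc(0,A)$.
Their main example is the dual power transformation of Yang (2006),
$$
h(y,\la)=(y^\la-y^{-\la})/(2\la)\quad(\la>0),\qquad h(y,0)=\log y .
$$

Their estimator of $\la$ solves a normal likelihood equation, and so it relies on the linking model.
In their simulation with skewed random effects, its average falls as low as $0.42$ when $\la=0.6$.
Later work on data-driven transformations in small area estimation also uses a normal linking model (Sugasawa and Kubokawa, 2017, 2019; Rojas-Perilla {\it et al.}, 2020).
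In the general theory of transformation models, normality has been removed, but identification comes from covariates and an error independent of them (Horowitz, 1996; Linton {\it et al.}, 2008; Kloodt, 2020).

This paper is concerned with whether the linking model is needed at all.
We treat $\eta_1,\ldots,\eta_m$ in (\ref{model}) as arbitrary constants.
This is an incidental parameter problem (Neyman and Scott, 1948; Kiefer and Wolfowitz, 1956) with one observation per incidental parameter, and every value of $\la$ fits the data exactly.
Since the normal location family is complete, there is no exact moment condition free of $\eta_j$, of the kind used by Bonhomme (2012).
Nevertheless, we show that $\la$ is estimable at the rate
\begin{equation}\label{rate}
r_m(\la)=m^{-1/2}\,T^{1/2}e^{T/\la},\qquad T=\{(\log m)/D\}^{1/2},
\end{equation}
where $D$ is a lower bound on the $D_j$'s, and that this rate is optimal.
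It is slower than $m^{-1/2}$ times any power of $\log m$, and faster than $m^{-1/2+\epsilon}$ for any $\epsilon>0$.

The reason is that the inverse of the dual power transformation has branch points at $\pm i/\la$, where $i=\sqrt{-1}$.
On the correct scale, the sampling error forces the characteristic function of the data to decay like $e^{-Dt^2/2}$, whatever the area means are.
On a slightly wrong scale $l$, the branch points leave a term of order $(l-\la)t^{-1/2}e^{-t/l}$, which no choice of area means can imitate at high frequencies.

Several ingredients have precedents.
Butucea and Matias (2005) and Jin and Cai (2007) used the empirical characteristic function at a growing frequency to estimate a noise level; for normal noise the rates there are logarithmic.
Dhaene and Weidner (2023) developed approximately valid moment conditions for panels with discrete outcomes, and remarked that more than one outcome per unit is typically required.
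Ishwaran (1999) showed that the root-$m$ rate fails in many semiparametric mixtures of exponential families.
A factor $\exp\{c(\log m)^{1/2}\}$ occurs in an upper bound of Taupin (2001) for trigonometric regression with errors in variables, where it was later removed by Butucea and Taupin (2008).
To our knowledge, neither identifiability nor a rate was previously known for the present problem.

In Section \ref{sec:model}, we describe the model and prove that $\la$ is identified.
In Section \ref{sec:est}, we construct the estimators.
In Section \ref{sec:low}, we give the matching lower bound, including the constant.
Section \ref{sec:rem} contains an illustration and the limitations of the results.
The proofs are collected in the Appendix.

\section{Transformed Model without a Linking Model}\label{sec:model}

Let $H_l(x)=\sinh(lx)/l$ and $H_0(x)=x$, so that $h(y,l)=H_l(\log y)$.
We write $\la$ for the true parameter and $l$ for a candidate value.
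The quantities $\la$, $\eta_j$ and $D_j$ in (\ref{model}) are constants which may depend on $m$.

\begin{as}\label{as:1}{\rm
We impose the following conditions on model (\ref{model}):
\begin{itemize}
\item[(A.1)] The $\ep_j$'s are independent, and $D_j\ge D$ for a known constant $D>0$.
\item[(A.2)] As $m\to\infty$, $\la\to\la_0\in(0,\infty)$, and the distribution $G_m=m^{-1}\sum_{j=1}^m\Nc(\eta_j,D_j-D)$ converges weakly to a probability distribution $G_0$.
\end{itemize}}
\end{as}

When all $D_j$ equal $D$, $G_m$ is the empirical distribution of the area means.
The limit $G_0$ is unknown and unrestricted, and (A.2) holds along subsequences whenever $G_m$ is tight and $\la$ stays in a compact subset of $(0,\infty)$.
Random area means independent of the $\ep_j$'s are covered by conditioning.
Thus they may be non-normal, spatially dependent, or related to the covariates and the $D_j$'s in any way.
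The individual $D_j$'s need not be known, which is convenient because they are variances on an unknown scale.

For a distribution $G$, let $f_G(z)=\int\phi_D(z-\eta)\,dG(\eta)$, where $\phi_D$ is the $\Nc(0,D)$ density.
This is an entire function of $z\in\Cb$.
We abbreviate $f_m=f_{G_m}$ and $f_0=f_{G_0}$, and note that $f_m$ is the average of the densities of $h(y_1,\la),\ldots,h(y_m,\la)$.
The first result says that normal sampling error can be present on only one of the dual power scales.

\begin{thm}\label{thm:id}
Let $Y$ be a positive random variable.
There is at most one $l\ge0$ for which the characteristic function of $h(Y,l)$ is $O(e^{-ct^2})$ for some $c>0$.
In particular, if $h(Y,\la)$ has density $f_G$, then the distribution of $Y$ determines $\la$, even when both $G$ and $D$ are unknown.
\end{thm}

This depends on the family of transformations.
For example, it is false for the family $\la\log y$.

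\section{Estimators of the Transformation Parameter}\label{sec:est}

In this section, we first obtain an estimator with a nearly optimal rate for every $G_0$, and then refine it.

\subsection{A preliminary estimator}

Let $L=\log m$ and $k_t(z)=\exp\{itz-z^2/(2L^2)\}$, and define
$$
\Ph(l,t)=\frac1m\sum_{j=1}^mk_t\bigl(h(y_j,l)\bigr),\qquad \Psi(l,t)=E[\Ph(l,t)].
$$
The damping factor in $k_t$ makes moment conditions unnecessary.
The product of this factor and the $\Nc(\eta_j,D_j)$ density is a constant not exceeding one times a normal density with variance $D_j/(1+D_j/L^2)$.
Hence, for every $j$,
\begin{equation}\label{b}
\bigl|E\bigl[k_t(h(y_j,\la))\bigr]\bigr|\le b(t),\qquad b(t)=\exp\Bigl\{-\frac{Dt^2}{2(1+D/L^2)}\Bigr\}.
\end{equation}
Note that $b(t)\le Ce^{-Dt^2/2}$ for $|t|\le 2T$, and that $e^{-DT^2/2}=m^{-1/2}$.
We take the smallest candidate compatible with (\ref{b}):
$$
\lat=\min\bigl\{l\ge0:\ |\Ph(l,t)|\le b(t)+Lm^{-1/2}\ \text{ for all }0\le t\le 2T\bigr\}.
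$$
The set is closed, and it is almost surely nonempty because $\sup_t|\Ph(l,t)|\to0$ as $l\to\infty$.
The following lemma describes the effect of using a wrong scale.

\begin{lem}\label{lem:key}
Under Assumption \ref{as:1}, let $l=l_m$ be any sequence tending to $\la_0$. Put
$$
\psi_0(s)=\pi\la_0^{-3/2}(2+\la_0s)^{1/2}f_0(i/\la_0+is),\qquad \alpha_0(s)=\psi_0(s)/2+s\psi_0'(s).
$$
There are analytic functions $\alpha_m$, not depending on $t$ and converging to $\alpha_0$ uniformly on the disc $|s|<3/(2\la_0)$, such that uniformly in $T\le t\le2T$,
$$
\Psi(l,t)-\Psi(\la,t)=(l-\la)e^{-t/l}\Bigl\{\int_0^{1/l}e^{-ts}s^{-1/2}\alpha_m(s)\,ds+O\bigl(e^{-T/(2\la_0)}\bigr)\Bigr\}.
$$
\end{lem}

In particular, the right side is $(l-\la)t^{-1/2}e^{-t/l}\{\gamma+o(1)\}$, where
\begin{equation}\label{gamma}
\gamma=\sqrt\pi\,\alpha_0(0)=2^{-1/2}(\pi/\la_0)^{3/2}f_0(i/\la_0).
\end{equation}

\begin{thm}\label{thm:pilot}
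Under Assumption \ref{as:1}, let $\nu\ge0$ be the order of the zero of $f_0$ at $i/\la_0$.
Then $\lat-\la=O_p\{L^{\nu+1}r_m(\la)\}$.
In particular, $\lat-\la=o_p(m^{-1/2+\epsilon})$ for every $G_0$ and every $\epsilon>0$.
\end{thm}

The usual case is $\nu=0$, that is, $f_0(i/\la_0)\ne0$.
This always holds for normal $G_0$, and for any given $G_0$ it can fail only on a discrete set of values of $\la_0$.

\subsection{An efficient estimator}

Put $T_1=T+T^{-1/2}$ and ${\cal I}=\{l\ge0:|l-\lat|\le m^{-1/3}\}$.
The simplest refinement uses one frequency: let $\lah_1$ minimize $|\Ph(l,T_1)|$ over $l\in{\cal I}$.

For efficiency, we combine frequencies above $T_1$ with estimated weights, as in the generalized method of moments (Hansen, 1982).
Let $N=\lceil\log L\rceil$ and $s_n=n/N$ for $n=0,\ldots,N^2$, and define
$$
\widehat\Sigma=\bigl(\Ph(\lat,s_{n'}-s_n)\bigr)_{n,n'}+N^{-1}\boldsymbol I,\qquad
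\hat\be=\bigl(e^{-s_n/\lat}\bigr)_n,\qquad
\hat\bc=\frac{\widehat\Sigma^{-1}\hat\be}{\hat\be'\widehat\Sigma^{-1}\hat\be}.
$$
Let $\lah$ minimize $|\sum_n\hat c_n\Ph(l,T_1+s_n)|$ over $l\in{\cal I}$, with $\lah=0$ if $\lat=0$.

Let $\omega_\la(z)=\la/\{\pi(1+\la^2z^2)\}$ be the Cauchy density with scale $1/\la$, and define
\begin{equation}\label{sigma}
\sigma^2(\la,G)=\frac{\la^3}{\pi^3}\,\frac{\exp\{-\KL(\omega_\la,f_G)\}}{|f_G(i/\la)|^2},\qquad
\KL(\omega,f)=\int\omega\log\frac{\omega}{f}\in[0,\infty],
\end{equation}
with $\sigma(\la,G)=\infty$ if $f_G(i/\la)=0$.
Throughout, the loss $\ell\ge0$ is bounded, continuous, even and nondecreasing on $[0,\infty)$.
We write $Z$ for a standard normal variable, and read $E[\ell(\sigma Z)]$ as $\sup\ell$ when $\sigma=\infty$.

\begin{thm}\label{thm:up}
Suppose that Assumption \ref{as:1} holds and $f_0(i/\la_0)\ne0$.
\begin{itemize}
\item[{\rm(i)}] With $\sigma_1^2=(\la_0/\pi)^3|f_0(i/\la_0)|^{-2}$, we have, in distribution,
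$$
\frac{\lah_1-\la}{r_m(\la)}\to\Nc(0,\sigma_1^2),\qquad
2m\bigl\{|\Ph(\la,T_1)|^2-|\Ph(\lah_1,T_1)|^2\bigr\}\to\chi_1^2 .
$$
\item[{\rm(ii)}] $\displaystyle\limsup_{m\to\infty}E\Bigl[\ell\Bigl(\frac{\lah-\la}{r_m(\la)}\Bigr)\Bigr]\le E\bigl[\ell\bigl(\sigma(\la_0,G_0)Z\bigr)\bigr]$.
\end{itemize}
\end{thm}

Inverting the second statistic in (i) over ${\cal I}$ gives an asymptotic confidence set for $\la$ without estimating any nuisance parameter.

\section{Evaluation of the Minimax Risk}\label{sec:low}

\subsection{Equal sampling variances}

We now show that Theorem \ref{thm:up}(ii) cannot be improved, even if it is known that $D_1=\cdots=D_m=D$.
For a set $\Uc$ of pairs $(\la,G)$, the minimax risk is
$$
\Rc_m(\Uc)=\inf_{\check\la}\ \sup_{(\la,G_m)\in\Uc}E\Bigl[\ell\Bigl(\frac{\check\la-\la}{r_m(\la)}\Bigr)\Bigr].
$$
The infimum is over all estimators, and the supremum is over all $(\la,\eta_1,\ldots,\eta_m)$ with $(\la,G_m)\in\Uc$.

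Let $\kappa(\eta)$ be the probability density proportional to $(1+\eta^2)^{-5}$.
We call $G$ {\it regular} if it is a mixture of a compactly supported distribution and $\kappa$, with positive weight on $\kappa$.
For regular $G$, the divergence in (\ref{sigma}) is finite, so $\sigma(\la,G)>0$.
The next lemma gives a least favorable family, in which a change in the distribution of the area means hides a change in $\la$ at frequencies up to about $T$.
Perturbing a heavy-tailed density in the Fourier domain is a standard device in deconvolution (Fan, 1991).
Here the shape of the frequency cutoff has to be optimized to obtain the constant.

\begin{lem}\label{lem:lan}
Let $\la_0>0$, let $G$ be regular, and let $I>\sigma^{-2}(\la_0,G)$.
There exist $I'\in[0,I)$ and, for each $u\in\Rb$ and all large $m$, distributions $G_{m,u}$ such that $G_{m,0}=G$, $dG_{m,u}/dG\to1$ uniformly on $\Rb$, and the following holds.
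Let $\mathbb P_{m,u}$ be the law of the data when $\la=\la_0+ur_m(\la_0)$ and the $\eta_j$'s are drawn independently from $G_{m,u}$.
Then, under $\mathbb P_{m,0}$,
$$
\log(d\mathbb P_{m,u}/d\mathbb P_{m,0})=u\Delta_m-u^2I'/2+o_p(1),\qquad \Delta_m\to\Nc(0,I').
$$
\end{lem}

\begin{thm}\label{thm:low}
Let $D_1=\cdots=D_m=D$.
\begin{itemize}
\item[{\rm(i)}] For every $\la_0>0$, every $G_0$ and every neighborhood $\Uc$ of $(\la_0,G_0)$, with the weak topology on distributions,
$$
\liminf_{m\to\infty}\Rc_m(\Uc)\ge E\bigl[\ell\bigl(\sigma(\la_0,G_0)Z\bigr)\bigr].
$$
\item[{\rm(ii)}] For $0<\la_1<\la_2<\infty$ and $M>0$, let $\Uc_M=[\la_1,\la_2]\times\{G:\int\eta^2dG\le M\}$ and $\sigma_*=\sup_{\Uc_M}\sigma(\la,G)$. Then $\sigma_*>0$,
$$
\lim_{m\to\infty}\Rc_m(\Uc_M)=E[\ell(\sigma_*Z)],
$$
and $\lah$ attains this limit.
We have $\sigma_*<\infty$ if $M<2D^2/(D+\la_1^{-2})$.
For every $M$, there is a constant $C$ such that $\lat-\la=O_p\{L^Cr_m(\la)\}$ uniformly over $\Uc_M$.
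\end{itemize}
\end{thm}

The estimator $\lah$ does not use $\la_1$, $\la_2$ or $M$.
For a light-tailed $G_0$ such as the normal, the divergence in (\ref{sigma}) is infinite, and Theorem \ref{thm:up}(ii) gives $\lah-\la=o_p\{r_m(\la)\}$.
However, every neighborhood of $G_0$ contains regular distributions.
Thus the order (\ref{rate}) cannot be improved uniformly on any open set.

\subsection{Grouped sampling variances}

The simulations of Sugasawa and Kubokawa (2015) use groups of areas with a common known variance.
The rate (\ref{rate}) improves as $D$ increases, because larger sampling errors erase the area means at lower frequencies.
As a result, all groups but the noisiest can be discarded.

\begin{prp}\label{prp:group}
Suppose that the $D_j$'s are known and take finitely many fixed positive values, each on a group of areas whose size is of order $m$.
Let $\la\in[\la_1,\la_2]$, and let the average of $\eta_j^2$ within each group be at most $M$.
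If the largest variance $\overline D$ is shared by $n$ areas, then the minimax limit in Theorem \ref{thm:low}(ii) holds with $(m,D)$ replaced by $(n,\overline D)$ in (\ref{rate}) and (\ref{sigma}).
It is attained by $\lah$ computed from these $n$ areas alone.
\end{prp}

\section{Illustration and Remarks}\label{sec:rem}

Since $|\partial\log|H_l(x)|/\partial l|\le|x|$, Theorem \ref{thm:pilot} implies
$$
\max_{j\le m}\bigl|h(y_j,\lat)/h(y_j,\la)-1\bigr|=o_p(m^{-1/2+\epsilon})
$$
whenever $\max_j(|\eta_j|+D_j)$ grows at most polynomially in $m$.
Hence the scale can be estimated first, and a linking model can be chosen and checked afterwards.

This robustness requires many areas.
If $f_0$ is the $\Nc(\mu,V)$ density, then
$$
\sigma_1^2=2\pi^{-2}V\la_0^3\exp\{(\mu^2-\la_0^{-2})/V\}.
$$
For $\la=D=1$, $\mu=0$ and $V=1.4$, the first-order standard error $\sigma_1r_m(\la)$ is about $0.26$, $0.14$ and $0.06$ for $m=10^3$, $10^4$ and $10^5$.
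These are evaluations of the formula, not simulation results, and they neglect factors such as $e^{(T_1-T)/\la}$ which tend to one slowly.
The method is not intended for a few dozen areas.
It also depends on normality of the sampling errors.

We have not determined the rate at $\la_0=0$, the exact power of $\log m$ when $f_0(i/\la_0)=0$, or the minimax rate over classes with prescribed light tails.

\bigskip
\centerline{\bf\large Appendix}

\medskip
Below, $C$ denotes positive constants not depending on $m$, inequalities are asserted for large $m$, and $\dot H_l=\partial H_l/\partial l$.

\app{A.1 \ Preliminary facts}
From $|\phi_D(z)|=\phi_D(\re z)\exp\{(\im z)^2/(2D)\}$, we get
\begin{equation}\label{growth}
|f_G(z)|+|f_G'(z)|\le C\exp\{(\im z)^2/D\}
\end{equation}
uniformly in $G$.
Under (A.2), $f_m\to f_0$ pointwise on $\Cb$.
The convergence is locally uniform by (\ref{growth}), and it holds in $L^1(\Rb)$ by Scheff\'e's lemma.

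The inequality $0\le s\cosh s-\sinh s\le\sinh^2s$ for $s\ge0$ gives $|\dot H_l(x)|\le H_l(x)^2$ for real $x$.
Therefore, for $|t|\le2T$, the function $k_t(H_l(x))$ is bounded by one and its derivatives in $l$ and $t$ are bounded by $CL^3$, uniformly in $x\in\Rb$.
By Hoeffding's inequality on a grid of mesh $1/m$, the following hold for all $|t|\le2T$ with probability tending to one:
\begin{align}
|(\Ph-\Psi)(l,t)|&\le Lm^{-1/2}&&(0\le l\le\la_0+1),\label{E1}\\
|(\Ph-\Psi)(l,t)-(\Ph-\Psi)(\la,t)|&\le m^{-3/4}&&(|l-\la|\le2m^{-1/3}).\label{E2}
\end{align}
For (\ref{E2}), we used that the summands are bounded by $CL^3m^{-1/3}$.

We also need Szeg\H{o}'s theorem (Hoffman, 1962, Chapter 4): if $w\ge0$ is integrable for normalized arc length on the unit circle, then the infimum of $\int|Q|^2w$ over polynomials $Q$ with $Q(0)=1$ is $\exp\int\log w$.
We use it in the following classical half-plane form.
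Let $\Pc$ be the set of finite complex linear combinations of the functions $e^{isz}$, $s\ge0$.
Put $a=1/\la_0$ and $\omega=\omega_{\la_0}$.
For every integrable $W\ge0$ on $\Rb$,
\begin{equation}\label{szego}
\inf\Bigl\{\int|P|^2W:\ P\in\Pc,\ P(ia)=1\Bigr\}\le\exp\int\omega\log\frac W\omega .
\end{equation}
Indeed, the map $\zeta(z)=(z-ia)/(z+ia)=1-2a\int_0^\infty e^{isz-as}ds$ sends $\omega(z)dz$ to normalized arc length and $ia$ to $0$.
Apply the theorem to $W/\omega$.
Each $Q(\zeta(z))$ is the integral of $e^{isz}$ against a finite complex measure on $[0,\infty)$.
Discretizing that measure gives elements of $\Pc$ converging to it boundedly and pointwise on $\im z\ge0$, and (\ref{szego}) follows.

\app{A.2 \ Proof of Theorem \ref{thm:id}}
Suppose that the property holds for two values $0\le l<\la$.
By Fourier inversion, the distribution functions $F_l$ and $F_\la$ of $h(Y,l)$ and $h(Y,\la)$ extend to entire functions bounded by $Ce^{C|z|^2}$.
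Thus the distribution function $F$ of $\log Y$ is entire, and
$$
F(x)=F_l(H_l(x))=F_\la(H_\la(x)),\qquad x\in\Cb .
$$
Since $|H_l(x)|\le|x|e^{l|\re x|}$,
\begin{equation}\label{Fg}
|F(x)|\le C\exp\bigl(C|x|^2e^{2l|\re x|}\bigr).
\end{equation}

First let $\la>2l$.
Every $z\in\Cb$ equals $H_\la(x)$ for some $x$ with $|\im x|\le\pi/(2\la)$ and $e^{\la|\re x|}\le1+2\la|z|$.
By (\ref{Fg}), $F_\la$ has order at most $2l/\la<1$.
It is bounded on $\Rb$, so the Phragm\'en-Lindel\"of theorem makes it bounded on both half-planes.
Hence it is constant, which is impossible.

Next let $l<\la\le2l$.
Since $H_\la(i\pi/\la-x)=H_\la(x)$, and similarly for $l$, the function $F$ has period $id$, where $d=\pi/l-\pi/\la$.
If $\la=2l$, then $H_\la(x+id)=-H_\la(x)$, so $F_\la$ is even, which is impossible.
If $\la<2l$, then $2l<\pi/d$.
Now $F$ is bounded on both edges of the strip $0\le\im x\le d$.
By (\ref{Fg}) and the Phragm\'en-Lindel\"of theorem for a strip, it is bounded in the strip.
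By periodicity it is bounded on $\Cb$, again a contradiction.
\hfill$\Box$

\app{A.3 \ Proof of Lemma \ref{lem:key}}
Let $F_m$ be the distribution function with density $f_m$.
Then $F_m(H_\la(x))-F_m(H_l(x))=(\la-l)B_m(x)$, where
$$
B_m(x)=\int_0^1f_m(H_\mu(x))\dot H_\mu(x)\,d\theta,\qquad \mu=l+\theta(\la-l).
$$
The functions $B_m$ are entire and converge locally uniformly to $B_0=f_0(H_{\la_0})\dot H_{\la_0}$.
We have $\Psi(l,t)=\int k_t(H_l(x))\,dF_m(H_\la(x))$ and, by a change of variable, $\Psi(\la,t)=\int k_t(H_l(x))\,dF_m(H_l(x))$.
Hence
\begin{equation}\label{rep}
\Psi(l,t)-\Psi(\la,t)=(\la-l)\int_\Rb k_t(H_l(x))B_m'(x)\,dx .
\end{equation}

We move the path of integration to the upper boundary of
$$
\Omega=\{x=u+iv:\ 0\le v\le\pi/(2l),\ \cosh(lu)\sin(lv)\le2\}.
$$
Writing $w=H_l(x)$, the last condition is $\im w\le2/l$.
Let $x_0=i\pi/(2l)$ and let $u_1>0$ solve $\cosh(lu_1)=2$.
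The upper boundary consists of the segment $\{x_0+u:|u|\le u_1\}$ and two arcs, which $H_l$ maps onto the two halves of the line $\im w=2/l$.

On $\Omega$, we have $e^{l|u|}\le1+2l|w|$.
Also $v\cosh(lu)\le\pi/l$, because $\sin(lv)\ge2lv/\pi$.
Since $\mu-l\to0$,
$$
|\im H_\mu(x)|\le v\cosh(\mu u)\le(\pi/l)e^{|\mu-l||u|}\le C(1+|w|)^{1/20}.
$$
The functions $H_\mu'$, $\dot H_\mu$ and $\dot H_\mu'$ are $O\{(1+|w|)^2\}$ on $\Omega$.
Thus (\ref{growth}) gives
$$
|k_t(w)B_m'(x)|\le C\exp\bigl\{-t\,\im w+C|\re w|^{1/10}-(\re w)^2/(2L^2)\bigr\},\qquad x\in\Omega,
$$
which justifies moving the path.
On the arcs, $|dx/dw|=|1+l^2w^2|^{-1/2}\le1$.
Their contribution to the integral in (\ref{rep}) is therefore at most
$$
Ce^{-2t/l}L\int_\Rb\exp\{CL^{1/10}(1+|z|)-z^2/2\}\,dz\le\exp(-2t/l+CL^{1/5}).
$$
Since $L^{1/5}=o(T)$, this gives the stated remainder.

On the segment, $H_l(x_0+u)=i(1/l+s)$ with $s=\{\cosh(lu)-1\}/l$, which is even in $u$.
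Its contribution is thus $\int_0^{u_1}k_t(i/l+is)\,dJ_m(u)$, where $J_m(u)=B_m(x_0+u)-B_m(x_0-u)$.
The function $J_m$ is odd and entire, and $u=(2/l)\,{\rm arcsinh}\sqrt{ls/2}$ is an odd analytic function of $\sqrt s$ for $|s|<2/l$.
Hence $J_m(u)=-s^{1/2}\psi_m(s)$ with $\psi_m$ analytic on $|s|<2/l$.
The contribution equals $-e^{-t/l}\int_0^{1/l}e^{-ts}s^{-1/2}\alpha_m(s)\,ds$, where
$$
\alpha_m(s)=\exp\{(1/l+s)^2/(2L^2)\}\,\{\psi_m(s)/2+s\psi_m'(s)\}.
$$

It remains to find the limit.
From $\dot H_l(x)=x\cosh(lx)/l-\sinh(lx)/l^2$, the odd part of $u\mapsto\dot H_l(x_0+u)$ is $-\pi\sinh(lu)/(2l^2)$.
So, locally uniformly,
$$
J_m(u)\to-\pi\la_0^{-2}\sinh(\la_0u)\,f_0\bigl(i\cosh(\la_0u)/\la_0\bigr).
$$
Since $\sinh(lu)=\{ls(2+ls)\}^{1/2}$, it follows that $\psi_m\to\psi_0$ and $\alpha_m\to\alpha_0$ locally uniformly on $|s|<2/\la_0$.
\hfill$\Box$

\app{A.4 \ Proof of Theorem \ref{thm:pilot}}
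Let $l=l_m$ be the smallest nonnegative number such that
\begin{equation}\label{acc}
|\Psi(l,t)|\le b(t)+2Lm^{-1/2},\qquad 0\le t\le2T .
\end{equation}
It is nonrandom, and $l\le\la$ by (\ref{b}).
When (\ref{E1}) holds, we have $l\le\lat\le\la$.
So it suffices to bound $\la-l$.

Suppose that $l\to l_*$ along a subsequence.
Let $Y$ be such that $h(Y,\la_0)$ has density $f_0$.
For fixed $t$, $\Psi(l,t)=\int k_t\{H_l(H_\la^{-1}(z))\}f_m(z)\,dz$ converges to the characteristic function of $h(Y,l_*)$.
By (\ref{acc}), the modulus of this limit is at most $e^{-Dt^2/2}$.
Theorem \ref{thm:id} gives $l_*=\la_0$.
Thus $l\to\la_0$, and Lemma \ref{lem:key} applies.

Expanding $\alpha_m$ at zero, we obtain, uniformly in $T\le t\le T+1$,
$$
\int_0^{1/l}e^{-ts}s^{-1/2}\alpha_m(s)\,ds=t^{-1/2}\{Q_m(1/t)+O(T^{-2\nu-1})\},
$$
where $Q_m(v)=\sum_{n=0}^{2\nu}\Gamma(n+1/2)\alpha_m^{(n)}(0)v^n/n!$.
The function $\alpha_0$ has a zero of exact order $\nu$ at the origin.
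Hence $Q_m^{(\nu)}$ converges to $\Gamma(\nu+1/2)\alpha_0^{(\nu)}(0)\ne0$ uniformly on $[1/(T+1),1/T]$.
This interval has length of order $T^{-2}$.
Taking a $\nu$-th finite difference shows that $|Q_m(1/t)|\ge T^{-2\nu}/C$ for some $t\in[T,T+1]$.

At this $t$, (\ref{b}) and (\ref{acc}) give $|\Psi(l,t)-\Psi(\la,t)|\le CLm^{-1/2}$.
Therefore
$$
\la-l\le CLm^{-1/2}T^{2\nu+1/2}e^{T/l}.
$$
The right side is $m^{-1/2+o(1)}$, so $e^{T/l}/e^{T/\la}\to1$.
The result follows from $T^2=L/D$.
\hfill$\Box$

\app{A.5 \ Proof of Theorem \ref{thm:up}}
For a vector $\bc=(c_n)$, put $P_\bc(z)=\sum_nc_ne^{is_nz}$ and $\Ph_\bc(l)=\sum_nc_n\Ph(l,T_1+s_n)$.

\medskip\noindent{\bf Nonrandom weights.}
Suppose that $\bc$ is nonrandom, $\|\bc\|_1\le CN^2$ and $P_\bc(i/\la)=1$, and that $v_m=\int|P_\bc|^2k_0^2f_m$ is bounded.
For any sequence $l$ with $|l-\la|\le2m^{-1/3}$, Lemma \ref{lem:key} gives
$$
\Psi(l,T_1+s_n)-\Psi(\la,T_1+s_n)=(l-\la)T^{-1/2}e^{-T_1/l}\bigl\{\sqrt\pi\,\alpha_m(0)e^{-s_n/\la}+O(N/T)\bigr\}
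$$
uniformly in $n$.
Multiply by $c_n$ and sum, noting that $N^3/T\to0$ and $e^{T/\la-T_1/l}\to1$.
As the sequence $l$ was arbitrary, (\ref{E2}) yields
\begin{equation}\label{lin}
\sqrt m\,\Ph_\bc(l)=W_m+\{\gamma+o(1)\}\frac{l-\la}{r_m(\la)}+o_p(1),\qquad W_m=\sqrt m\,\Ph_\bc(\la),
\end{equation}
uniformly in $|l-\la|\le2m^{-1/3}$.

Write $W_m=m^{-1/2}\sum_jX_j$ with $X_j=(k_{T_1}P_\bc)(h(y_j,\la))$.
The $X_j$'s are independent and bounded by $CN^2$, and $m^{-1}\sum_jE|X_j|^2=v_m$.
By (\ref{b}),
$$
|E[X_j]|\le CN^2m^{-1/2}e^{-D\sqrt T}=o(m^{-1/2}).
$$
All frequencies in $X_j^2$ exceed $2T$, so the argument for (\ref{b}) also gives $\max_j|E[X_j^2]|\to0$.
Consider a subsequence on which $v_m\to v$.
By the Lindeberg theorem, the real and imaginary parts of $W_m$ converge to independent $\Nc(0,v/2)$ variables.

By Theorem \ref{thm:pilot}, with probability tending to one, ${\cal I}$ contains $\{|l-\la|\le m^{-1/3}/2\}$ and is contained in $\{|l-\la|\le2m^{-1/3}\}$.
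Let $\la+\hat u\,r_m(\la)$ minimize $|\Ph_\bc|$ over ${\cal I}$.
Comparison with $l=\la$ in (\ref{lin}) shows that $\hat u=O_p(1)$, since $\gamma\ne0$.
Minimizing $|W_m+\gamma u|^2$ over real $u$ then gives, along the subsequence,
\begin{equation}\label{uhat}
\hat u=-\re(W_m/\gamma)+o_p(1)\to\Nc\bigl(0,v/(2|\gamma|^2)\bigr).
\end{equation}

For $\bc=(1,0,\ldots,0)'$, we have $v_m\to1$, and $1/(2|\gamma|^2)=\sigma_1^2$ by (\ref{gamma}).
The second statistic in (i) equals $2\{\re(W_m\bar\gamma)\}^2/|\gamma|^2+o_p(1)$.
This proves (i).

\medskip\noindent{\bf Estimated weights.}
Define $\Sigma$, $\be$ and $\bc$ in the same way as $\widehat\Sigma$, $\hat\be$ and $\hat\bc$, with $(\Psi,\la)$ in place of $(\Ph,\lat)$.
Then $\bc$ minimizes
$$
\bc^*\Sigma\bc=\int|P_\bc|^2k_0f_m+\|\bc\|_2^2/N
$$
subject to $P_\bc(i/\la)=1$.
Comparison with $(1,0,\ldots,0)'$ gives $v_m\le\bc^*\Sigma\bc\le2$, and hence $\|\bc\|_1\le CN^2$.
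So the first part applies to $\bc$.

Fix $P\in\Pc$ with $P(i/\la_0)=1$.
Round its frequencies down to the grid $\{s_n\}$, and divide by the value of the resulting function at $i/\la$.
The functions so obtained satisfy the constraint, have coefficient vectors of bounded norm, and converge to $P$ boundedly and pointwise.
Thus $\limsup v_m\le\int|P|^2f_0$, and (\ref{szego}) gives
\begin{equation}\label{vm}
\limsup_{m\to\infty} v_m\le\exp\{-\KL(\omega_{\la_0},f_0)\}.
\end{equation}

By (\ref{E1}), the derivative bounds in A.1 and Theorem \ref{thm:pilot}, the entries of $\widehat\Sigma-\Sigma$ and $\hat\be-\be$ are uniformly $O_p(m^{-2/5})$.
Both matrices are Hermitian with eigenvalues in $[1/N,N^2+2]$, and both vectors have norm in $[1,N+1]$.
Hence $\|\hat\bc-\bc\|_1=O_p(m^{-1/3})$.
For $|l-\la|\le2m^{-1/3}$, we also have $\max_n|\Ph(l,T_1+s_n)|=O_p(L^3m^{-1/3})$ uniformly.
It follows that $\sqrt m\,|\Ph_{\hat\bc}(l)-\Ph_\bc(l)|=o_p(1)$ uniformly on this range.
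Therefore (\ref{lin}) and (\ref{uhat}) hold for $\Ph_{\hat\bc}$ and $\lah$.
Together with (\ref{vm}), this proves (ii).
\hfill$\Box$

\app{A.6 \ Proof of Lemma \ref{lem:lan}}
Write $a=1/\la_0$, $\omega=\omega_{\la_0}$, $f=f_G$ and $r_m=r_m(\la_0)$, and define $\alpha_0$ and $\gamma$ with $G_0=G$.
Let $\Fc g(t)=\int e^{itz}g(z)dz$, $\jb z=1+|z|$ and $\varpi(z)=\jb z^{-10}\log(2+|z|)$.
Since $G$ is regular,
\begin{equation}\label{tails}
f(z)\ge\jb z^{-10}/C\quad(z\in\Rb),\qquad |f^{(n)}(z)|\le C\jb z^{-10-n}\quad(|\im z|\le2a,\ n\le2).
\end{equation}

\medskip\noindent{\bf Choice of the cutoff.}
Let $U(z)=\exp\{(2a)^{1/2}-(a-iz)^{1/2}\}$.
It is bounded and analytic on $\im z\ge0$, it is a Schwartz function on $\Rb$, and $U(ia)=1$.
By residues, $\int\omega\log|U|=0$.
For $P\in\Pc$ with $P(ia)=1$, the function $\rho=\omega UP$ is a Schwartz function, and $\Fc\rho(s)=e^{-as}$ for $s\ge0$, again by residues.

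Apply (\ref{szego}) with $W=\omega^2|U|^2/f$.
The right side is $e^{\KL(\omega,f)}$, and $2|\gamma|^2e^{\KL(\omega,f)}=\sigma^{-2}(\la_0,G)<I$.
So $P$ can be chosen such that
\begin{equation}\label{Ip}
I'\equiv2|\gamma|^2\int|\rho|^2/f<I .
\end{equation}
Cutting $\Fc\rho$ off smoothly far out on the negative axis changes $\rho$ arbitrarily little in the Schwartz topology.
By (\ref{tails}), this preserves (\ref{Ip}).
We may therefore take $\Fc\rho(s)=e^{-as}\chi(s)$, where $\chi$ is smooth and complex-valued, equals one on $[0,\infty)$, and vanishes on a half-line $(-\infty,-C]$.
The functions $\rho$ and $\chi$ do not depend on $m$.

\medskip\noindent{\bf A multiplier bound.}
Let $\xi=\dot H_{\la_0}\circ H_{\la_0}^{-1}$ and $q=(f\xi)'$.
Explicitly, $\xi(z)=a^2(1+z^2/a^2)^{1/2}{\rm arcsinh}(z/a)-az$.
By (\ref{tails}), $|q(v)|+|q'(v)|+|q(v+2ia)|\le C\varpi(v)$ for real $v\ne0$.
We repeat the change of path in A.3, with $l=\la_0$, with $B_0$ in place of $B_m$, and with $e^{itw}$ in place of $k_t(w)$.
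It is now justified by (\ref{tails}) for every real $t$, and gives
$$
\Fc q(t)=-\int_0^ae^{-t(a+s)}s^{-1/2}\alpha_0(s)\,ds+e^{-2at}\int_\Rb e^{itv}q(v+2ia)\,dv .
$$
Let $\Theta$ be smooth and supported in $[-1,\infty)$, with polynomially bounded derivatives.
Put $q_\Theta=\Fc^{-1}(\Theta\,\Fc q)$ and $V_y(z)=(2\pi)^{-1}\int e^{-itz-ty}\Theta(t)\,dt$.
By Fubini's theorem,
\begin{equation}\label{mult}
q_\Theta(z)=-\int_0^aV_{a+s}(z)s^{-1/2}\alpha_0(s)\,ds+\int_\Rb V_{2a}(z-v)q(v+2ia)\,dv .
\end{equation}
Let $\|\Theta\|=\sum_{n=0}^{10}\int e^{-at}|\Theta^{(n)}(t)|\,dt$.
Integration by parts gives $|V_y(z)|\le C\|\Theta\|\jb z^{-10}$ for $a\le y\le2a$.
Since $\int\jb{z-v}^{-10}\varpi(v)\,dv\le C\varpi(z)$, we conclude that
\begin{equation}\label{mb}
|q_\Theta(z)|\le C\|\Theta\|\,\varpi(z).
\end{equation}

\medskip\noindent{\bf The high frequencies.}
Let $T_0=T-T^{-1/2}$, $\Theta_1(t)=\chi(t-T_0)$ and $R=2\re q_{\Theta_1}$.
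Then $\int R=0$, and $|R|+|R'|\le C\varpi$ by (\ref{mb}).
For $\Theta=\Theta_1$, we have $V_y(z)=e^{-iT_0z-T_0y}\rho_y(z)$, where $\Fc\rho_y(s)=e^{-sy}\chi(s)$.
Here $\rho_a=\rho$, and $|\rho_y(z)-\rho(z)|\le C(y-a)\jb z^{-10}$ for $a\le y\le2a$.
Thus the second term of (\ref{mult}) is $O\{e^{-2aT}\varpi(z)\}$, and the first is
$$
-T^{-1/2}e^{-aT}\bigl\{\gamma e^{-iT_0z}\rho(z)+o(1)\jb z^{-10}\bigr\}.
$$
Since $\sqrt m\,r_m=T^{1/2}e^{aT}$, the function $S_m=\sqrt m\,r_mR/f$ satisfies
$$
S_m(z)f(z)=-2\re\{\gamma e^{-iT_0z}\rho(z)\}+o(1)\varpi(z)
$$
uniformly in $z$.
By (\ref{tails}) and the Riemann-Lebesgue lemma,
\begin{equation}\label{score}
|S_m(z)|\le C\log(2+|z|),\qquad\int S_mf=0,\qquad\int S_m^2f\to I' .
\end{equation}

\medskip\noindent{\bf The low frequencies.}
Take a smooth real $\vartheta$ with $\vartheta=0$ on $(-\infty,-1]$ and $\vartheta(t)+\vartheta(-t)=1$. Put
$$
\Theta_2(t)=-\vartheta(t)\{1-\Theta_1(t)\}e^{Dt^2/2},\qquad g=2\re q_{\Theta_2}.
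$$
Since $q$ is real, $\Fc g(t)=\{\Theta_2(t)+\overline{\Theta_2(-t)}\}\Fc q(t)$, and similarly for $R$.
Also $\vartheta=1$ on the support of $\Theta_1$, and $\Fc q(0)=0$. Hence
$$
g*\phi_D=R-q,\qquad \int g=0 .
$$
The function $\Theta_2$ is supported in $[-1,T_0]$, and $\|\Theta_2\|\le CT^{11}\exp(DT_0^2/2-aT_0)$.
Using $m^{-1/2}=e^{-DT^2/2}$ and (\ref{mb}), we get
\begin{equation}\label{gb}
r_m|g(\eta)|\le CT^{12}e^{-D\sqrt T}\varpi(\eta).
\end{equation}

To remove the logarithmic factor in the tail, let $g^\circ=g\,1_{\{|\eta|\le m\}}+\kappa\int_{|\eta|>m}g$.
Then $\int g^\circ=0$ and $r_m\sup|g^\circ|/\kappa\le CLT^{12}e^{-D\sqrt T}\to0$.
For $\delta=ur_m$, define
$$
dG_{m,u}=dG+\delta g^\circ(\eta)\,d\eta .
$$
Since $G$ has a component $\kappa$, this is a probability distribution for large $m$, and $dG_{m,u}/dG\to1$ uniformly.
By (\ref{gb}) and the normal tail of $\phi_D$,
\begin{equation}\label{fu}
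f_{G_{m,u}}(z)=f(z)+\delta\{R(z)-q(z)\}+O\{m^{-8}f(z)\},\qquad|z|\le2m^{1/8}.
\end{equation}

\medskip\noindent{\bf The likelihood ratio.}
Let $z_j=h(y_j,\la_0)$ and $\tau=H_{\la_0+\delta}\circ H_{\la_0}^{-1}$.
Under $\mathbb P_{m,u}$, the $z_j$'s are independent with density $p_u(z)=\tau'(z)f_{G_{m,u}}(\tau(z))$.
On ${\cal A}=\{|z|\le m^{1/8}\}$, we have $|H_{\la_0}^{-1}(z)|\le CL$, so
$$
\tau(z)=z+\delta\xi(z)+O(\delta^2L^2\jb z),\qquad\tau'(z)=1+\delta\xi'(z)+O(\delta^2L^2),
$$
with $|\xi(z)|\le CL\jb z$ and $|\xi'(z)|\le CL$.
By (\ref{tails}), $\tau'f(\tau)=f+\delta q+O(\delta^2L^2f)$ on ${\cal A}$.
The bounds on $R$, $R'$, $q$ and $q'$ give $\delta\tau'(R-q)(\tau)=\delta(R-q)+O(\delta^2L^2\jb zf)$.
When these are inserted into (\ref{fu}), the terms $\delta q$ cancel.
Since $\delta=m^{-1/2+o(1)}$,
$$
p_u/f=1+um^{-1/2}S_m+e_m\ \text{ on }{\cal A},\qquad\sup_{\cal A}|e_m|\le Cm^{-2/3}.
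$$

We have $f_{G_{m,u}}\le2f$, and $|\tau(z)|\ge m^{1/8}/2$ outside ${\cal A}$.
So $f$, $p_u$ and $m^{-1/2}|S_m|f$ all have integral $O(m^{-9/8})$ over the complement of ${\cal A}$.
It follows that all $z_j$ lie in ${\cal A}$ with probability tending to one, and that $\int_{\cal A}e_mf=O(m^{-9/8})$.
Under $\mathbb P_{m,0}$, the sum $\sum_je_m(z_j)1_{\cal A}(z_j)$ therefore has mean $o(1)$ and variance $O(m^{-1/3})$.
Expanding the logarithm gives
$$
\sum_{j=1}^m\log\frac{p_u}f(z_j)=\frac u{\sqrt m}\sum_{j=1}^mS_m(z_j)-\frac{u^2}{2m}\sum_{j=1}^mS_m(z_j)^2+o_p(1).
$$
The lemma follows from (\ref{score}), the Lindeberg theorem and Chebyshev's inequality.
\hfill$\Box$

\app{A.7 \ Proof of Theorem \ref{thm:low}}
We use the local asymptotic minimax theorem of H\'ajek and Le Cam (van der Vaart and Wellner, 1996, Theorem 3.11.5).
It states that if the expansion in Lemma \ref{lem:lan} holds with information $I>0$, then any statistics $\hat u_m$ satisfy
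$$
\sup_{J}\ \liminf_{m\to\infty}\ \max_{u\in J}E_{m,u}[\ell(\hat u_m-u)]\ge E[\ell(I^{-1/2}Z)],
$$
where $J$ ranges over the finite subsets of $\Rb$.

\medskip\noindent{\bf Regular distributions.}
Let $G$ be regular and $I>\sigma^{-2}(\la_0,G)$.
Add to the experiment of Lemma \ref{lem:lan} an independent $\Nc(u,1/(I-I'))$ observation, so that the information becomes $I$.
Apply the theorem to $\hat u_m=(\check\la-\la_0)/r_m(\la_0)$.
For $\la=\la_0+ur_m(\la_0)$, we have $r_m(\la)/r_m(\la_0)\to1$.
As $\ell$ is continuous with a limit at infinity, the two normalizations give the same risk up to $o(1)$.

Under $G_{m,u}$, the empirical distribution of the $\eta_j$'s converges weakly to $G$ in probability, and its second moment converges in probability to that of $G$.
Suppose that $(\la_0,G)$ is an interior point of $\Uc$, or that $\Uc=\Uc_M$ with $\la_1<\la_0<\la_2$ and $\int\eta^2dG<M$.
Then $(\la,G_m)\in\Uc$ with probability tending to one.
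Condition on the $\eta_j$'s, use the boundedness of $\ell$, and let $I$ decrease to $\sigma^{-2}(\la_0,G)$.
This gives
\begin{equation}\label{lowreg}
\liminf_{m\to\infty}\Rc_m(\Uc)\ge E[\ell(\sigma(\la_0,G)Z)].
\end{equation}

\medskip\noindent{\bf General distributions.}
Fix a regular distribution $K$, and let $G^\epsilon=(1-\epsilon)G_0+\epsilon K$.
If $f_0(i/\la_0)\ne0$, then $f_{G^\epsilon}\ge(1-\epsilon)f_0$ gives $\liminf_{\epsilon\to0}\sigma(\la_0,G^\epsilon)\ge\sigma(\la_0,G_0)$.
If $f_0(i/\la_0)=0$, then $f_{G^\epsilon}\ge\epsilon f_K$ and $f_{G^\epsilon}(i/\la_0)=\epsilon f_K(i/\la_0)$ give $\sigma^2(\la_0,G^\epsilon)\ge\sigma^2(\la_0,K)/\epsilon\to\infty$.

For fixed $\epsilon$, replace $G_0$ in $G^\epsilon$ by its image under the projection onto $[-n,n]$.
The resulting distributions are regular and converge to $G^\epsilon$ as $n\to\infty$.
Their marginal densities lie between $\epsilon f_K$ and a constant.
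By dominated convergence, their values of $\sigma$ converge to $\sigma(\la_0,G^\epsilon)$ in $(0,\infty]$.
Now (i) follows from (\ref{lowreg}).

\medskip\noindent{\bf The class $\Uc_M$.}
Choose $K$ with second moment less than $M$, by mixing $\kappa$ with a point mass at zero.
Then $\sigma_*\ge\sigma(\la_1,K)>0$.
If $\int\eta^2dG_0\le M$, all the approximating distributions above have second moment less than $M$.
For regular $G$, $\sigma(\la,G)$ is continuous in $\la$ with values in $(0,\infty]$, which takes care of the endpoints $\la_1$ and $\la_2$.
Thus (\ref{lowreg}) gives $\liminf\Rc_m(\Uc_M)\ge E[\ell(\sigma_*Z)]$.

The upper bound is trivial if $\sigma_*=\infty$.
Otherwise, $f_G(i/\la)\ne0$ on $\Uc_M$.
This set is compact, so every parameter sequence in it has a subsequence satisfying Assumption \ref{as:1} with limit in $\Uc_M$.
Theorem \ref{thm:up}(ii) then bounds the upper limit of the maximum risk of $\lah$ by $E[\ell(\sigma_*Z)]$.

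For $a=1/\la$, we have
$$
(2\pi D)^{1/2}e^{-a^2/(2D)}\,\re f_G(ia)=\int e^{-\eta^2/(2D)}\cos(a\eta/D)\,dG\ge1-\frac{M(D+a^2)}{2D^2}.
$$
Since $\KL\ge0$, this shows that $\sigma_*<\infty$ under the stated condition on $M$.
Finally, the order of the zero of $f_G$ at $i/\la$ is finite and upper semicontinuous in $(\la,G)$, hence bounded on $\Uc_M$.
The last assertion follows from Theorem \ref{thm:pilot} by the same subsequence argument.
\hfill$\Box$

\app{A.8 \ Proof of Proposition \ref{prp:group}}
The upper bound is Theorem \ref{thm:low}(ii) for the $n$ areas with variance $\overline D$.
For the lower bound, define $T$ and $r_n$ from $(n,\overline D)$, and use Lemma \ref{lem:lan} in that group.

In a group with variance $D'<\overline D$, start from a regular distribution with second moment less than $M$.
Repeat the construction in A.6 with $\delta=ur_n$, with $D'$ in the definitions of $f$ and $\Theta_2$, and with $T_0=(1+\epsilon)T$, where $\epsilon>0$ satisfies $(1+\epsilon)^2D'<\overline D$.
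Then $r_n\|\Theta_2\|$ is bounded by a negative power of $n$, so the perturbed distributions are valid.
By (\ref{mb}), the score is bounded by $CT^{1/2}e^{-a\epsilon T}\log(2+|z|)$.
Since the size of the group is of order $n$, the last step of A.6 shows that its log-likelihood ratio is $o_p(1)$.
Thus the full data satisfy the expansion of Lemma \ref{lem:lan} with the same $I'$, and the proof in A.7 applies.
\hfill$\Box$

\end{document}
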